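\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hv}{\mathsf{H}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\Uv}{\mathsf{U}}
\newcommand{\Rv}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\rid}{ridge}

\title{The Capacity of Fading Vector Gaussian Channels Under Convex Amplitude Constraints to Order $1/\mathrm{SNR}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
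\maketitle

\begin{abstract}
The capacity of a vector Gaussian channel is determined at high signal-to-noise ratio (SNR) up to an error $o(1/\mathrm{SNR})$. The channel matrix is fixed, known and invertible, and the input is confined to a fixed convex body in dimension at least two. No smoothness is assumed. The coefficient of $1/\mathrm{SNR}$ contains a mean curvature term and an integral over the ridges of the received constraint region. Their weights are universal and are defined by the capacity problems of a half-line and of a planar wedge. Already in the plane, this coefficient is not a function of the intrinsic volumes. For Cartesian products of convex bodies, the expansion gives the exact leading error of the high-SNR upper bound of Favano, Ferrari, Magarini and Barletta, as a sum over pairs of antenna subsets. The result is specialized to the per-antenna constraint.
\end{abstract}

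\section{Introduction}
A power amplifier limits the peak amplitude of the signal that it transmits, and the capacity under such a limit is rarely known exactly. Smith~\cite{Smith} showed that the optimal input of the scalar Gaussian channel has finite support. Quadrature and vector extensions are in~\cite{Shamai,Chan}. McKellips~\cite{McK} and Thangaraj, Kramer and B\"ocherer~\cite{TKB} gave upper bounds for intervals and balls.

For multiple input multiple output (MIMO) systems with a general channel matrix, Dytso et al.~\cite{Dytso} derived several bounds, including the entropy power inequality (EPI) lower bound. Building on~\cite{Jog}, Favano, Ferrari, Magarini and Barletta~\cite{SP} obtained a sphere packing upper bound in terms of intrinsic volumes. In~\cite{Source} they adapted an argument of~\cite{Li} to Cartesian products of sub-regions, which model amplifiers feeding disjoint antenna subsets. Their main theorem bounds the capacity $C$ by a quantity $\overline C_1$, the sum of the sub-channel capacities and a determinant term. They proved that $\overline C_1-C=o(1)$ at high signal-to-noise ratio (SNR).

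More is known in dimension one. Abbott and Machta~\cite{AM} observed numerically that the optimal input settles into a fixed pattern near the endpoints. Fan, Zou, Gao and Wang~\cite[Thm.~1.3]{Fan} identified this pattern as an equilibrium measure on the half-line. They showed that, for amplitude $A$ and unit noise variance, $C=\log(2(A+\beta)/\sqrt{2\pi e})+O(e^{-cA^{2/3}})$, with a constant $0<\beta\le\sqrt{\pi e/2}$ that they call $\alpha_*$. An interval has neither curvature nor ridges, so that result does not describe their effect.

\subsection*{Contributions}
Let $\sigma^2$ be the noise variance. For every fixed convex body and invertible channel matrix, Theorem~\ref{thm:main} expands $C$ with error $o(\sigma^2)$. The term of order $\sigma$ is the scalar boundary layer spread over the surface. Our main contribution is the term of order $\sigma^2$, where curvature and ridges enter. Corollary~\ref{cor:iv} shows that intrinsic volumes do not determine it.

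For Cartesian products of convex bodies, Theorem~\ref{thm:prod} sharpens the inequality $C\le\overline C_1$ at high SNR to
\[
C=\overline C_1-\sigma^2\sum_{i<j}c_{ij}+o(\sigma^2).
\]
We give a formula for $c_{ij}\ge0$, which vanishes exactly when the equalized noises of subsets $i$ and $j$ are uncorrelated. These results are asymptotic, and their universal constants are defined by integrals that we do not evaluate in closed form.

The normalization of the optimal input that we use, the half-line equilibrium, and scalar forms of the estimates behind Lemmas~\ref{lem:basic} and~\ref{lem:local} appear in~\cite{Fan}. Curvature and corner terms are familiar from heat content expansions, see e.g.~\cite{vdBG}, and boundary layers of a fixed Gaussian-smoothed measure are studied in~\cite{BD}. In our problem the measure is an unknown optimizer that changes with the SNR.

\subsection*{Paper Organization}
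Sec.~\ref{S:model} gives the model and the geometric facts that we need. Sec.~\ref{S:main} contains the theorems and their proofs. Sec.~\ref{S:PA} treats the per-antenna constraint, and Sec.~\ref{S:end} closes the paper.

\subsection*{Notation}
Logarithms are natural. We write $\B(y,r)$ for a ball, $\cH^k$ for Hausdorff measure and $S$ for surface area. The standard Gaussian density is $\varphi$. Convolution with $\mathcal N(0,s\mathsf I)$ is $P_s$, and $P=P_1$. For $a,b>0$ we set $\kl(a,b)=a\log(a/b)-a+b\ge0$. The constant $c$ may change from line to line, and $O(L^{-\infty})$ means $O(L^{-m})$ for every $m$. Convergence of measures is vague, that is, against compactly supported continuous functions.

\section{Channel Model}\label{S:model}
We consider the real $N\times N$ system, $N\ge2$,
\[
\mathbf Y=\Hv\mathbf X+\sigma\mathbf Z,\qquad \mathbf Z\sim\mathcal N(0,\mathsf I_N),\qquad \mathbf X\in\sX .
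\]
The matrix $\Hv$ is invertible, constant, and known at both ends. The region $\sX$ is a convex body, i.e., a compact convex set with nonempty interior. Both are fixed, so the SNR is proportional to $t^2$, where $t=1/\sigma$. For compact $E$, let $M(E)$ be the maximum of $e^{h(\mathbf X+\mathbf Z)}$ over input laws on $E$, where $h$ is differential entropy. With $\Omega=\Hv\sX$, the capacity is
\begin{equation}\label{eq:C}
C=\log M(t\Omega)-\tfrac N2\log(2\pi e).
\end{equation}

Let $E\ne\R^N$ be closed and convex, with nonempty interior. A boundary point is \emph{regular} if its tangent cone is a half-space. It is a \emph{ridge point} of angle $\theta\in(0,\pi)$ if its tangent cone is congruent to $W_\theta\times\R^{N-2}$, where
\[
W_\theta=\{y\in\R^2: y\cdot e_1\ge0,\ y\cdot e_2\ge0\},\qquad |e_1|=|e_2|=1,\quad e_1\cdot e_2=\cos\theta .
\]
We denote these two sets of points by $\reg E$ and $\rid E$. On a convex body, $\theta$ is bounded away from $\pi$.

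Let $\kappa_E$ be the curvature measure of order $N-2$, normalized so that its density on a $C^2$ boundary is the sum of the principal curvatures. We use the following facts.
\begin{itemize}
\item[(G1)] The measure $\kappa_E$ is locally determined, homogeneous of degree $N-2$, and continuous in $E$. Also $\kappa_{E\times\R^j}=\kappa_E\otimes\cH^j$, and the total mass is monotone under inclusion of convex bodies~\cite[Ch.~4]{Schneider}. Hence $\kappa_E(\B(y,r))\le cr^{N-2}$.
\item[(G2)] The boundary points outside $\reg E\cup\rid E$ form an $\cH^{N-2}$-null set~\cite[Sec.~2.2]{Schneider}, hence a $\kappa_E$-null set. On $\rid E$ we have $\kappa_E=\theta\,\cH^{N-2}$~\cite{Hug}.
\item[(G3)] Where $\partial E$ is the graph of a convex $\ell$-Lipschitz function $\psi$, the projection of $\kappa_E$ lies between $\Delta\psi/(1+\ell^2)$ and $\Delta\psi$. Indeed, for smooth $\psi$ its density is $\Delta\psi-\nabla\psi^T\nabla^2\psi\,\nabla\psi/(1+|\nabla\psi|^2)$, and the general case follows by mollification.
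\end{itemize}

Let $d=d_E$ be the signed distance to $\partial E$, positive inside $E$. It is concave and $|\nabla d|=1$ almost everywhere. Thus $\lambda_E=-\Delta d$ is a nonnegative measure. For $W_\theta$, this measure is $|y|^{-1}dy$ on the outer normal cone at the vertex, plus $2\sin(\theta/2)\cH^1$ on the inner bisector.

\section{Main Results}\label{S:main}
We first show that the optimal output depends on the constraint region only locally, and use this to define the universal constants. We then treat general convex regions and, last, Cartesian products.

\subsection{Equilibrium Measures}
An \emph{equilibrium} of a nonempty closed set $E$, in any dimension, is a measure $\mu\ne0$ on $E$ with $\sup_y\mu(\B(y,1))<\infty$ such that
\begin{equation}\label{eq:KKT}
f=P\mu,\quad u=\log f,\quad V=Pu\qquad\text{satisfy}\qquad V\ge0\text{ on }E,\quad V=0\text{ on }\supp\mu .
\end{equation}
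For compact $E$ an optimal input exists. The relative entropy of $\mathcal N(x,\mathsf I)$ with respect to its output is at most the capacity for $x\in E$, with equality on the support~\cite{Smith,Chan,Dytso}. Equivalently, $M(E)$ times the optimal input law is an equilibrium. For it, $M(E)=\int f$.

\begin{lemma}\label{lem:basic}
Let $\delta=\dist(\cdot,E)$ and $\Lambda=1+\delta$. With constants depending only on $N$ and the multi-index $\alpha$, every equilibrium satisfies
\[
\mu(\B(y,1))\le c,\qquad |u+\delta^2/2|\le c\Lambda,\qquad |\partial^\alpha f|\le c\Lambda^{|\alpha|}f .
\]
\end{lemma}
\begin{proof}
The function $u+|y|^2/2$ is convex, so $V\ge u-N/2$ by Jensen's inequality. Thus $f\le e^{N/2}$ on $\supp\mu$, which gives the first bound. Summing over shells gives $f\le c\Lambda^Ne^{-\delta^2/2}$. For $x\in E$ we have $P_2\mu(x)\ge e^{V(x)}\ge1$. With the first bound, this forces $\mu(\B(x,c))\ge1/c$. Taking $x$ nearest to $y$ completes the second bound.

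Finally, $\partial^\alpha f(y)/f(y)$ is the mean of a polynomial of degree $|\alpha|$ in $x-y$ under the law $\varphi(x-y)\mu(dx)/f(y)$. By the first two bounds, this law gives mass at most $ce^{-r^2/4}$ to $\{|x-y|>r\}$ for $r\ge c\Lambda$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\mu_1,\mu_2$ be equilibria of closed sets $E_1,E_2$ that agree on $\B(z,L)$, $L\ge1$, and put $a=\sqrt{f_1}-\sqrt{f_2}$. Then $\partial^\alpha a(z)=O(L^{-\infty})$ for every $\alpha$. If $z\in E_1$, then also $V_1(z)-V_2(z)=O(L^{-\infty})$. The constants do not depend on the sets or on $z$.
\end{lemma}
\begin{proof}
Take $z=0$ and $L$ large. Lemma~\ref{lem:basic} gives $|\partial^\alpha\sqrt{f_i}|\le ce^{-\delta_i^2/5}$. We may therefore assume that the sets meet $\B(0,L/4)$, and then $\delta_1=\delta_2$ on that ball.

Put $v=u_1-u_2$, $b=\sqrt{f_1}+\sqrt{f_2}$ and $g=f_1-f_2=ab$. Since $a/b=\tanh(v/4)$, on $\B(0,L/4)$ we have
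\begin{equation}\label{eq:tanh}
vg\ge4a^2,\qquad |v|\,b\le c\Lambda^2|a| .
\end{equation}
Fix an integer $k$. By the Leibniz rule, $|v\,\partial^\alpha g|\le c\Lambda^{k+2}\max_{|\alpha'|\le k}|\partial^{\alpha'}a|^2$ for $|\alpha|\le k$. All derivatives of $a$ are bounded. Taylor's formula and the equivalence of norms on polynomials therefore give, for $r\le1$ and any integer $\ell>|\alpha|$,
\begin{equation}\label{eq:interp}
|\partial^\alpha a(y)|\le c\,r^{-|\alpha|-N/2}\|a\|_{L^2(\B(y,1))}+c\,r^{\ell-|\alpha|}.
\end{equation}
Choose $\tau>0$ small in terms of $k$ and $N$. Use \eqref{eq:interp} with $r=L^{-\tau}$ where $\Lambda\le L^\tau$, and the Gaussian bound elsewhere. For $y\in\B(0,L/4)$ and $|\alpha|\le k$ we obtain
\begin{equation}\label{eq:comm}
|v\,\partial^\alpha g|(y)\le cL^{1/2}\|a\|^2_{L^2(\B(y,1))}+O(L^{-\infty}).
\end{equation}

Fix $j\ge2$ and let $\rho=4^{-j}L$. Take a smooth $\chi\ge0$ that equals $1$ on $\B(0,\rho)$, vanishes outside $\B(0,2\rho)$, and satisfies $|\partial^\alpha\chi|\le cL^{-|\alpha|}$. With $\nu=\mu_1-\mu_2$, condition \eqref{eq:KKT} gives
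\[
\int v\,P(\chi\nu)=\int\chi\,(V_1-V_2)\,d\nu=-\int\chi V_1\,d\mu_2-\int\chi V_2\,d\mu_1\le0 .
\]
The part of the first integral outside $\B(0,3\rho)$ is $O(L^{-\infty})$. Inside, expand $\chi(x)$ about $y$ to order $k$. Since $x^\alpha\varphi(x)$ is a linear combination of derivatives of $\varphi$ of order at most $|\alpha|$,
\[
|P(\chi\nu)-\chi g|\le cL^{-1}\sum_{|\alpha|\le k}|\partial^\alpha g|+cL^{-k}.
\]
Write $e(\rho)=\int_{\B(0,\rho)}a^2$. From \eqref{eq:tanh} and \eqref{eq:comm},
\[
e(\rho)\le cL^{-1/2}e(4\rho)+cL^{N+2-k}.
\]
Start from $e(L/4)\le cL^N$ and iterate over $j=2,3,\dots$ any fixed number of times. As $k$ is arbitrary, $e(1)=O(L^{-\infty})$, and \eqref{eq:interp} gives the first claim.

If $0\in E_1$, then $1/b\le ce^{|y|^2/3}$ and $|v|\le c(1+|y|)^2$. On $\B(0,L/4)$ the first claim gives $a=O(L^{-\infty})$. By \eqref{eq:tanh}, $\int|v|\varphi=O(L^{-\infty})$.
\end{proof}

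Letting $L\to\infty$ shows that $f$, and hence $\mu$, is unique. Suppose that $\dist(\cdot,E_j)\to\dist(\cdot,E)$. By Lemma~\ref{lem:basic}, equilibria of the $E_j$ have convergent subsequences, along which $f$ and $P_su$, $0\le s\le1$, converge locally uniformly. The limit satisfies \eqref{eq:KKT} for $E$. Taking $E_j=E\cap\B(0,j)$ proves existence, and uniqueness then shows that \emph{the equilibrium depends continuously on the set}.

By uniqueness, equilibria commute with isometries and Cartesian products, and the equilibrium of $\R^N$ is Lebesgue measure. Comparing a convex $E$ with $\R^N$ in Lemma~\ref{lem:local}, and using Lemma~\ref{lem:basic}, we get, uniformly in $E$ and $s\in[0,1]$,
\begin{equation}\label{eq:depth}
f-\one_{d>0}=O\big((1+|d|)^{-\infty}\big),\qquad
|P_su|+|\nabla P_su|=\begin{cases}O((1+d)^{-\infty}),&d\ge0,\\ O(1+d^2),&d<0.\end{cases}
\end{equation}

Let $\mu_0,f_0,u_0,V_0$ belong to the half-line $[0,\infty)$. Put $\xi(r)=f_0(r)-\one_{r>0}$ and $q_\theta(y)=f_0(y\cdot e_1)f_0(y\cdot e_2)$. The universal quantities are
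\begin{gather}
\beta=\int_\R\xi(r)\,dr,\qquad \gamma=\frac12-\int_\R r\,\xi(r)\,dr,\label{eq:beta}\\
G(\theta)=\sin\theta\int_{\R^2}(q_\theta-f_{W_\theta}),\qquad
w(\theta)=\frac{\beta^2+(1-2\gamma)\cos\theta-G(\theta)}{\sin\theta}.\label{eq:w}
\end{gather}
Here $\beta$ is the constant of~\cite{Fan}.

\begin{lemma}\label{lem:G}
The function $G$ is finite and continuous on $(0,\pi)$. It vanishes at $\pi/2$ and is positive elsewhere.
\end{lemma}
\begin{proof}
Write $f=f_{W_\theta}$. For each $y$, one of the $|y\cdot e_i|$ is at least $|y|/c$. If this inner product is negative, $q_\theta$ and $f$ are both $O(|y|^{-\infty})$. If it is positive, Lemma~\ref{lem:local} compares $W_\theta$ with the other half-plane. So $q_\theta-f=O(|y|^{-\infty})$, locally uniformly in $\theta$, and $G$ is finite and continuous.

For $v=\log(f/q_\theta)$, the function $f|v|\le(1+|v|)|f-q_\theta|$ is integrable. Hence $\int fv=\int Pv\,d\mu$, and \eqref{eq:KKT} gives
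\[
\int(q_\theta-f)=\int\kl(f,q_\theta)+\int\big(V_0(y\cdot e_1)+V_0(y\cdot e_2)\big)\,d\mu\ge0 .
\]
Equality requires $f=q_\theta$. Along the ray in direction $-(e_1+e_2)$, Lemma~\ref{lem:basic} gives $\log f\sim-|y|^2/2$ and $\log q_\theta\sim-(1+\cos\theta)|y|^2/2$. So equality requires $\theta=\pi/2$. In that case $W_\theta$ is a product of half-lines and $f=q_\theta$.
\end{proof}

\subsection{Convex Constraint Regions}
\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^N$, $N\ge2$, be a convex body, and set
\[
\Xi(\Omega)=\gamma\,\kappa_\Omega(\reg\Omega)+\int_{\rid\Omega}w(\theta)\,d\cH^{N-2}.
\]
Then, as $t\to\infty$,
\begin{equation}\label{eq:main}
M(t\Omega)=t^N\Vol(\Omega)+\beta\,t^{N-1}S(\Omega)+t^{N-2}\,\Xi(\Omega)+o(t^{N-2}).
\end{equation}
Equivalently, for $\Omega=\Hv\sX$ and $\sigma\to0$,
\[
C=\log\frac{\Vol(\Omega)+\beta\sigma S(\Omega)+\sigma^2\,\Xi(\Omega)}{(2\pi e\sigma^2)^{N/2}}+o(\sigma^2).
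\]
\end{theorem}

The proof uses three lemmas. The first gives two exact formulas for $M$, with remainders of opposite signs. The other two evaluate integrals against $\lambda$ by passing to tangent cones.

Put $F^+=f_0$ and $F^-=f_0-f_0u_0$. By \eqref{eq:KKT} and the identity $rf_0=P(r\mu_0)-f_0'$,
\begin{equation}\label{eq:sum}
\int f_0u_0=0,\qquad \int rf_0u_0=-\int f_0'u_0=1,\qquad\int f_0u_0'=1 .
\end{equation}
Hence the functions $T^\pm(r)=\int_{-\infty}^r(F^\pm-\one_{(0,\infty)})-\beta\one_{r>0}$ decay rapidly at both ends, and $\int T^\pm=\gamma\mp\frac12$. For a convex set $E$ with equilibrium quantities $\mu,f,u,V$, define
\begin{align*}
A^+&=T^+(d)+\frac12\int_0^1(P_su_0)'(d)\,P_{1-s}\mu\,ds,&\cE^+&=V_0(d)\,\mu+\kl(f,f_0(d))\,dy,\\
A^-&=T^-(d)+\frac12\int_0^1(P_s\mu_0)'(d)\,P_{1-s}u\,ds,&\cE^-&=V\hat\mu+\kl(f_0(d),f)\,dy,
\end{align*}
where $\hat\mu=\int_{[0,\sup d)}\cH^{N-1}|_{\{d=r\}}\,\mu_0(dr)$. By \eqref{eq:KKT}, the measures $\cE^\pm$ are nonnegative. The integrals in $A^\pm$ converge absolutely against $\lambda$, by \eqref{eq:kernel} and \eqref{eq:tail} below.

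\begin{lemma}\label{lem:id}
If $E$ is a convex body whose inradius is not an atom of $\mu_0$, then for both choices of sign
\[
M(E)=\Vol(E)+\beta S(E)+\int A^\pm\,d\lambda\mp\cE^\pm(\R^N).
\]
\end{lemma}
\begin{proof}
If $T$ is Lipschitz and decays rapidly at $-\infty$ together with $T'$, integration by parts gives $\int T(d)\,d\lambda=\int T'(d)\,dy$. Taking $T(r)=\min(1,\max(r,0)/\rho)$ and $\rho\downarrow0$ gives $\lambda(\{d>0\})=S(E)$. Taking $T=T^\pm+\beta\one_{r>0}$ then gives
\begin{equation}\label{eq:coarea}
\int F^\pm(d)\,dy=\Vol(E)+\beta S(E)+\int T^\pm(d)\,d\lambda .
\end{equation}
Since $\int f=M(E)$ and $\int fu=\int V\,d\mu=0$,
\begin{align}
M(E)&=\int F^+(d)-\int f\,u_0(d)-\int\kl(f,f_0(d)),\label{eq:up}\\
M(E)&=\int F^-(d)+\int u\,f_0(d)+\int\kl(f_0(d),f).\label{eq:low}
\end{align}
Let $g_s=P_sg$ on the line. Because $\Delta[g_s(d)]=g_s''(d)-g_s'(d)\lambda$, we have
\[
\partial_s\,P_{1-s}[g_s(d)]=\tfrac12P_{1-s}[g_s'(d)\lambda],\qquad0<s<1 .
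\]
Integrate this over $s$. Taking $g=u_0$ and integrating against $\mu$ yields
\[
\int V_0(d)\,d\mu-\int f\,u_0(d)=\int(A^+-T^+(d))\,d\lambda .
\]
Taking $g=\mu_0$ and integrating against $u\,dy$ yields
\[
\int u\,f_0(d)-\int V\,d\hat\mu=\int(A^--T^-(d))\,d\lambda .
\]
For the limit $s\downarrow0$ in the last identity we used the coarea formula. The surface measure of the convex body $\{d\ge r\}$ is continuous in $r$ below the inradius, and $\mu_0$ has no atom at the inradius. Substituting these two identities and \eqref{eq:coarea} in \eqref{eq:up} and \eqref{eq:low} proves the lemma.
\end{proof}

From now on constants may depend on $\Omega$. Put $\omega(y)=(1+|y|)^{-N-1}$ and $\varepsilon=\omega*\kappa_E$. Then
\begin{equation}\label{eq:slow}
\varepsilon(y')\le(1+|y-y'|)^{N+1}\varepsilon(y),\qquad\kappa_E(\B(y,1))\le c\,\varepsilon(y),
\end{equation}
and $\omega$ also satisfies the first inequality.

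\begin{lemma}\label{lem:osc}
Let $E$ be a translate of $t\Omega$, $t\ge1$. The essential oscillation of $\nabla d$ on $\B(y,2)$ is at most $c(1+|d(y)|)^{N+1}\varepsilon(y)$. Moreover, for $r\le1$,
\[
\lambda(\B(y,r))\le c\,r^{N-1}(1+|d(y)|)^{N+1}\varepsilon(y).
\]
\end{lemma}
\begin{proof}
Let $z\in\partial E$ be nearest to $y$, and let $R=4+2|d(y)|$. Almost every value of $\nabla d$ on $\B(y,2)$ is an inner unit normal at a point of $\partial E\cap\B(z,R)$. We claim that two such normals differ by at most $c\kappa_E(\B(z,cR))$. This suffices for the first bound, since $\kappa_E(\B(z,cR))\le cR^{N+1}\varepsilon(y)$.

Choose $c_0>0$ small in terms of $\Omega$. If $R\ge c_0t$, then $\B(z,cR)\supset E$ and the claim is trivial. Otherwise, near $z$, the boundary is the graph of a convex $c$-Lipschitz function $\psi$ over an $(N-1)$-dimensional ball $\B'$ of radius $3R$. The total variation of $\nabla^2\psi$ is at most $c\Delta\psi$. Two applications of the Poincar\'e inequality give an affine $\psi_0$ with $\|\psi-\psi_0\|_{L^1(\B')}\le cR^2\Delta\psi(\B')$. By the interior estimate for convex functions~\cite[Sec.~6.3]{EG}, the Lipschitz constant of $\psi-\psi_0$ on the concentric ball of half the radius is at most $cR^{-N}\|\psi-\psi_0\|_{L^1(\B')}$. The claim follows from (G3) and $R^{2-N}\le1$.

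For the second bound, use $\int\chi\,d\lambda=\int\nabla\chi\cdot(\nabla d-n)$, where $\chi$ is a cutoff at scale $r$ and $n$ is the average of $\nabla d$ on $\B(y,2)$.
\end{proof}

Call a family of Borel functions $A_E$ \emph{admissible} if it has three properties:
\begin{itemize}
\item it commutes with isometries, and $A_{E\times\R^j}(y',y'')=A_E(y')$;
\item $A_E=O((1+|d_E|)^{-\infty})$, uniformly in $E$;
\item $A_{E_j}(y_j)\to A_E(y)$ whenever $d_{E_j}\to d_E$, $y_j\to y$, and $d_E(y)$ avoids a fixed countable set.
\end{itemize}
We write $\bar A=\int_\R A_{[0,\infty)}(r)\,dr$ and $A[\theta]=\int A_{W_\theta}\,d\lambda_{W_\theta}$.

\begin{lemma}\label{lem:blow}
For an admissible family,
\begin{equation}\label{eq:blow}
\lim_{t\to\infty}t^{2-N}\int A_{t\Omega}\,d\lambda_{t\Omega}=\bar A\,\kappa_\Omega(\reg\Omega)+\int_{\rid\Omega}\frac{A[\theta]}{\theta}\,d\kappa_\Omega .
\end{equation}
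Furthermore,
\begin{equation}\label{eq:fatou}
\liminf_{t\to\infty}t^{2-N}\cE^\pm_{t\Omega}(\R^N)\ge\int_{\rid\Omega}\frac{\cE^\pm_{W_\theta}(\R^2)}{\theta}\,d\kappa_\Omega .
\end{equation}
\end{lemma}
\begin{proof}
Let $p(y)=y-d(y)\nabla Pd(y)$. Then $|p(y)-y|\le|d(y)|$, and for a half-space $p$ is the projection onto the boundary. For every point $y$,
\begin{equation}\label{eq:one}
1=\int\frac{\omega(y-z)}{\varepsilon(y)}\,\kappa(dz).
\end{equation}
Insert \eqref{eq:one} at $p(y)$ in $\int A\,d\lambda$, and at $y$ in $\int d\kappa$. Fubini's theorem and homogeneity give
\begin{gather*}
t^{2-N}\int A_{t\Omega}\,d\lambda_{t\Omega}-\bar A\,\kappa_\Omega(\R^N)=\int I_t(x)\,\kappa_\Omega(dx),\\
I_t(x)=\int A(y)\,\frac{\omega(p(y))}{\varepsilon(p(y))}\,\lambda(dy)-\bar A\int\frac\omega\varepsilon\,d\kappa ,
\end{gather*}
where everything in $I_t(x)$ refers to $E=t(\Omega-x)$. By Lemma~\ref{lem:osc}, \eqref{eq:slow} and the decay of $A$, the ball $\B(y,1)$ contributes at most $c\,\omega(y)$ in absolute value to either integral. So $I_t$ is uniformly bounded, and the two integrals have uniformly small tails.

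As $t\to\infty$, the set $E$ tends to the tangent cone at $x$. The functions $d$ and $p$ converge locally uniformly, and the measures $\lambda$ and $\kappa$ converge. By the growth bound in (G1), $\varepsilon$ also converges locally uniformly. By (G2) there are two cases.

\emph{Ridge points.} For the cone $W_\theta\times\R^{N-2}$, the measure $\lambda$ gives no mass to level sets of $d$, so we may pass to the limit in $I_t$. On this cone, $\varepsilon(y',y'')=\theta\int\omega(y',z'')\,dz''$, and $p$ leaves $y''$ unchanged. Integrating over $y''$ gives $I_t(x)\to A[\theta]/\theta-\bar A$.

\emph{Regular points.} Write $y=(y',y_N)$, with the cone equal to $\{y_N\ge0\}$, and let $n$ be its inner normal. Now $\varepsilon_0=\varepsilon(0)\to0$. The vector $n$ is a supergradient of $d$ at $0$, so Lemma~\ref{lem:osc} gives $\nabla d=n+O(\varepsilon_0)$ on every fixed ball. Since $|\nabla d|=1$,
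\[
\partial_Nd=1-\tfrac12|\nabla d-n|^2=1+O(\varepsilon_0^2).
\]
On fixed balls $\partial E$ is thus a graph $y_N=\psi(y')$ with $\nabla\psi=O(\varepsilon_0)$, and
\begin{equation}\label{eq:flat}
d(y)=y_N-\psi(y')+O(\varepsilon_0^2).
\end{equation}
By (G3), \eqref{eq:slow} and the Arzel\`a--Ascoli theorem, every sequence $t\to\infty$ has a subsequence along which $\Delta\psi/\varepsilon_0$ tends to a measure $m$ and $\varepsilon_0\omega/\varepsilon$ tends locally uniformly to a function $\zeta$. By \eqref{eq:flat}, $\lambda/\varepsilon_0\to m\otimes dy_N$ as distributions, hence as nonnegative measures. By (G3), $\kappa/\varepsilon_0$ tends to $m$ placed on $\{y_N=0\}$. Both terms of $I_t(x)$ therefore tend to $\bar A\int\zeta(y',0)\,m(dy')$. So $I_t(x)\to0$.

Dominated convergence now gives \eqref{eq:blow}.

For \eqref{eq:fatou}, identity \eqref{eq:one} gives
\[
t^{2-N}\cE^\pm_{t\Omega}(\R^N)=\int\Big(\int\frac\omega\varepsilon\,d\cE^\pm_{t(\Omega-x)}\Big)\kappa_\Omega(dx).
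\]
At a ridge point, $\cE^\pm_{t(\Omega-x)}\to\cE^\pm_{W_\theta}\otimes dy''$, by the continuity of equilibria and of the surface measures of the convex sets $\{d\ge r\}$. The lower limit of the inner integral is then at least $\cE^\pm_{W_\theta}(\R^2)/\theta$. Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $M(t\Omega)$ is nondecreasing in $t$, we may ignore the countably many $t$ excluded by Lemma~\ref{lem:id}.

\emph{Step 1: formula \eqref{eq:blow} holds for $A^\pm$, with $\bar A^\pm=\gamma$.} By \eqref{eq:sum}, for every $s\in(0,1)$,
\[
\int(P_su_0)'\,P_{1-s}\mu_0=\int u_0'f_0=1,\qquad\int(P_s\mu_0)'\,P_{1-s}u_0=\int f_0'u_0=-1 .
\]
Together with $\int T^\pm=\gamma\mp\frac12$, this gives $\bar A^\pm=\gamma$.

Integrating the derivative of the Gaussian kernel over $s$ gives, for $\tau\le1$ and a scalar standard Gaussian $Z$,
\begin{equation}\label{eq:kernel}
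\int_0^\tau|(P_s\mu_0)'(r)|\,ds\le\int\Pr\big(\sqrt\tau|Z|\ge|r-x|\big)\,\mu_0(dx).
\end{equation}
The right side is bounded and has Gaussian decay as $r\to-\infty$. It tends to zero when $\tau\to0$ and $r$ tends to a point that is not an atom of $\mu_0$. With \eqref{eq:depth} and the continuity of equilibria, this shows that $A^-$ is admissible.

The family $A^+$ becomes admissible if its integral is restricted to $s\le1-\tau$. To bound the omitted part, cover $\R^N$ by balls of radius $\sqrt{1-s}$ with bounded overlap. For $x\in E=t\Omega$, Lemma~\ref{lem:osc}, \eqref{eq:depth} and \eqref{eq:slow} give
\begin{equation}\label{eq:tail}
P_{1-s}\big[|(P_su_0)'(d)|\,\lambda\big](x)\le c\,(1-s)^{-1/2}\varepsilon(x).
\end{equation}
Since $\int\varepsilon\,d\mu\le c\int\varepsilon\,dy=ct^{N-2}$, the omitted part of $\int A^+d\lambda$ is $O(\sqrt\tau\,t^{N-2})$. For $W_\theta$, the measure $\lambda$ gives mass at most $c\theta r$ to balls of radius $r$ and is carried by $\{|d|\ge|y|\cos(\theta/2)\}$. So \eqref{eq:tail} holds there with $\theta(1+|x|)^{-3}$ in place of $\varepsilon(x)$, and the omitted part of $A^+[\theta]$ is $O(\theta\sqrt\tau)$, uniformly for $\theta$ bounded away from $\pi$. The omitted part of $\bar A^+$ is $\tau/2$. Letting $\tau\downarrow0$ proves \eqref{eq:blow} for $A^+$.

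\emph{Step 2: upper and lower limits.} Put
\[
w^\pm(\theta)=A^\pm[\theta]\mp\cE^\pm_{W_\theta}(\R^2),\qquad
\Xi_t=t^{2-N}\big(M(t\Omega)-\Vol(t\Omega)-\beta S(t\Omega)\big).
\]
Lemmas~\ref{lem:id} and~\ref{lem:blow} and Step~1 give
\begin{equation}\label{eq:sand}
\gamma\kappa_\Omega(\reg\Omega)+\int_{\rid\Omega}\frac{w^-}\theta\,d\kappa_\Omega
\le\liminf\Xi_t\le\limsup\Xi_t\le
\gamma\kappa_\Omega(\reg\Omega)+\int_{\rid\Omega}\frac{w^+}\theta\,d\kappa_\Omega .
\end{equation}
The integrals are finite by \eqref{eq:fatou}, because $\cE^+(\R^N)+\cE^-(\R^N)=\int(A^+-A^-)\,d\lambda=O(t^{N-2})$. In view of (G2), it remains to show that $w^+=w^-=w$.

\emph{Step 3: polygons.} Let $Q\subset\R^2$ be a convex polygon with exterior angles $\theta_1,\dots,\theta_k$. Let $d_i$ be the signed distance to the line through the $i$th side of $E=tQ$, and put $q=\prod_if_0(d_i)$. There is $c_0>0$, independent of $t$, such that a point $y$ at distance $L$ from the set of vertices falls in one of two cases.
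\begin{itemize}
\item $|d(y)|\ge c_0L$. By \eqref{eq:depth}, near $y$ the functions $f$, $f_0(d)$ and $q$ equal $\one_{d>0}+O(L^{-\infty})$. If $d(y)>0$, then $V$ and $V_0(d)$ are $O(L^{-\infty})$.
\item $|d(y)|<c_0L$, and $d_j(y)\ge4c_0L$ for all $j$ except one index $i$. Then $E$ agrees with $\{d_i\ge0\}$ on $\B(y,4c_0L)$, and $d=d_i$ near $y$. By Lemma~\ref{lem:local}, $f$, $f_0(d)$ and $q$ differ by $O(L^{-\infty})$ near $y$, and so do $V$ and $V_0(d)$ at points of $E$.
\end{itemize}
Recall that $V=0$ on $\supp\mu$ and $V_0(d)=0$ on $\supp\hat\mu$, and that both measures have bounded mass on unit balls. Also $\kl(a,b)+\kl(b,a)=(a-b)\log(a/b)$, and the logarithms here are $O(L^2)$. In both cases, therefore,
\begin{equation}\label{eq:vertex}
|q-f|(y)+\cE^\pm(\B(y,1))=O(L^{-\infty}),\qquad\text{uniformly in }t .
\end{equation}
Near each vertex these quantities converge to those of the corresponding wedge. Hence $\cE^\pm_{tQ}(\R^2)\to\sum_i\cE^\pm_{W_{\theta_i}}(\R^2)$ and $\int(q-f)\to\sum_iG(\theta_i)/\sin\theta_i$. By Lemma~\ref{lem:id} and Step~1, the first limit shows that $\Xi_t\to\sum_iw^\pm(\theta_i)$ for $Q$, with either sign.

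We compute the same limit from $M=\int q-\int(q-f)$. Expand $q=\prod_i(\one_{d_i>0}+\xi(d_i))$. The term without $\xi$ integrates to $\Vol(tQ)$. Suppose that side $i$ of $Q$ has length $\ell_i$ and end angles $\theta_i,\theta_{i+1}$. For $|r|\le t/c$, the other half-planes cut the line $\{d_i=r\}$ in a segment of length $t\ell_i+r(\cot\theta_i+\cot\theta_{i+1})$. By \eqref{eq:beta}, the terms with one factor $\xi$ therefore contribute
\[
\beta S(tQ)+(1-2\gamma)\sum_i\cot\theta_i+o(1).
\]
The term with factors $\xi$ for the two sides meeting at angle $\theta_i$ contributes $\beta^2/\sin\theta_i+o(1)$. All other terms are $o(1)$, because the sides involved have no common point. By \eqref{eq:w}, $\Xi_t\to\sum_iw(\theta_i)$.

Any angles in $(0,\pi)$ with sum $2\pi$ are the exterior angles of a polygon circumscribed about a circle. So $w^\pm-w$ sums to zero over every such list. Splitting one angle in two shows that $w^\pm-w$ is additive on $(0,\pi)$. It is also locally bounded, by the bounds of Step~1 and by \eqref{eq:vertex}, whose proof applies to $W_\theta$ locally uniformly in $\theta$. A locally bounded additive function is linear, and the zero sum forces its slope to vanish. Thus $w^\pm=w$, and \eqref{eq:sand} gives \eqref{eq:main}. The formula for $C$ follows from \eqref{eq:C}.
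\end{proof}

\begin{remark}
The theorem also covers a rectangular or singular $\Hv$ of rank $N\ge2$. The projection of $\mathbf Y$ onto the range of $\Hv$ is a sufficient statistic, and $\Hv\sX$ is a convex body in that range.
\end{remark}

The sphere packing bound of~\cite{SP} depends on $\Omega$ only through its intrinsic volumes. So does the minimax regret of the Gaussian location model~\cite{Mourtada}. The next result shows that no such quantity matches the capacity to $o(\sigma^2)$ on all planar convex bodies.

\begin{corollary}\label{cor:iv}
There are a convex polygon and an ellipse with the same area and perimeter whose capacities, for $\Hv=\mathsf I_2$, differ by $c_*\sigma^2+o(\sigma^2)$ with $c_*\ne0$.
\end{corollary}
\begin{proof}
Every convex polygon has the area and perimeter of some ellipse, and an ellipse has $\Xi=2\pi\gamma$. Suppose that $\Xi=2\pi\gamma$ for all polygons too. The additivity argument above gives $w(\theta)=\gamma\theta$, so
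\[
G(\theta)=\beta^2+(1-2\gamma)\cos\theta-\gamma\theta\sin\theta .
\]
Lemma~\ref{lem:G} then gives $G(\pi/2)=G'(\pi/2)=0$, that is, $\gamma=1$ and $\beta^2=\pi/2$.

We show that $\beta$ is larger. Let $\nu$ be Lebesgue measure on $[0,\infty)$ plus an atom of mass $2$ at $0$, and let $F=P\nu$. From $\kl(F,f_0)\ge0$ and $\int Fu_0=\int V_0\,d\nu\ge0$ we get
\[
\beta\ge\int(F-F\log F-\one_{r>0})\,dr .
\]
On $r>0$ the integrand is at least $-(F-1)^2$, and $\int_0^\infty(F-1)^2=\frac{1+\sqrt2}{2\sqrt\pi}-\frac12<0.19$. On $r<0$ we have $F\le F(0)e^{-r^2/2}\le1.3\,e^{-r^2/2}$, so this half-line contributes at least
\[
(1-\log1.3)\Big(1+\frac1{\sqrt{2\pi}}\Big)+\frac12\Big(1+\frac2{3\sqrt{2\pi}}\Big)>1.66 .
\]
Thus $\beta>1.47>\sqrt{\pi/2}$, a contradiction.
\end{proof}

\subsection{Cartesian Constraint Regions}
Let $\sX=\sX_1\times\dots\times\sX_K$, with convex bodies $\sX_i\subset\R^{N_i}$. The noise in $\Hv^{-1}\mathbf Y$ has covariance $\Dv=\sigma^2\Hv^{-1}\Hv^{-T}$, with blocks $\Dv_{ij}$. Let $C_i$ be the capacity of the channel with input in $\sX_i$ and additive noise $\mathcal N(0,\Dv_{ii})$. The bound of~\cite[Thm.~1]{Source} is
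\[
C\le\overline C_1=\sum_{i=1}^KC_i+\frac12\log\frac{\prod_i\det\Dv_{ii}}{\det\Dv}.
\]
Define the following quantities, none of which depends on $\sigma$:
\[
\Omega_i=\sigma\Dv_{ii}^{-1/2}\sX_i,\qquad s_i=\frac{S(\Omega_i)}{\Vol(\Omega_i)},\qquad\Rv_{ij}=\Dv_{ii}^{-1/2}\Dv_{ij}\Dv_{jj}^{-1/2}.
\]
Let $\mathbf n_1,\dots,\mathbf n_K$ be the outer unit normals at independent uniform points of $\partial\Omega_1,\dots,\partial\Omega_K$. If $N_i=1$, then $S(\Omega_i)=2$ and $\mathbf n_i=\pm1$.

\begin{theorem}\label{thm:prod}
For fixed convex bodies $\sX_i$ and a fixed invertible $\Hv$, as $\sigma\to0$,
\[
C=\overline C_1-\sigma^2\sum_{i<j}c_{ij}+o(\sigma^2),\qquad
c_{ij}=s_is_j\,\mathbb E\,G\big(\arccos(\mathbf n_i^T\Rv_{ij}\mathbf n_j)\big).
\]
Each $c_{ij}$ is nonnegative, and $c_{ij}=0$ if and only if $\Dv_{ij}=0$.
\end{theorem}
\begin{proof}
Let $\Uv=\operatorname{diag}(\sigma\Dv_{ii}^{-1/2})\Hv^{-1}$, with row blocks $\Uv_i$. Then $\Uv\Omega=\prod_i\Omega_i$ and $\Uv_i\Uv_j^T=\Rv_{ij}$. In particular, each $\Uv_i$ has orthonormal rows. The determinant term of $\overline C_1$ equals $-\log|\det\Uv|=\log(\Vol(\Omega)/\prod_i\Vol(\Omega_i))$. By \eqref{eq:C},
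\begin{equation}\label{eq:gap}
\overline C_1-C=\sum_i\log\frac{M(t\Omega_i)}{\Vol(t\Omega_i)}-\log\frac{M(t\Omega)}{\Vol(t\Omega)}.
\end{equation}
By Theorem~\ref{thm:main}, the $i$th ratio is $1+\beta s_i\sigma+b_i\sigma^2+o(\sigma^2)$, where $b_i=\Xi(\Omega_i)/\Vol(\Omega_i)$. For $N_i=1$ the same holds with $b_i=0$, by Lemma~\ref{lem:local} applied to an interval and a half-line.

Classify the points $y\in\partial\Omega$ by the set of indices $i$ with $\Uv_iy\in\partial\Omega_i$. Where this set is $\{i\}$, the body $\Omega$ is locally a right cylinder over $\Omega_i$, and every fiber has volume $\Vol(\Omega)/\Vol(\Omega_i)$. These points contribute $s_i\Vol(\Omega)$ to $S(\Omega)$ and $b_i\Vol(\Omega)$ to $\Xi(\Omega)$. Points with three or more indices are neither regular nor ridge points.

A point with index set $\{i,j\}$ is a ridge point exactly when $\Uv_iy$ and $\Uv_jy$ are regular. If $n_i,n_j$ are their normals, its angle satisfies $\cos\theta=n_i^T\Rv_{ij}n_j$. The tangential Jacobian of $\Uv^{-1}$ on $\partial\Omega_i\times\partial\Omega_j\times\prod_{k\ne i,j}\Omega_k$ is
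\[
|\det\Uv|^{-1}\,|\Uv_i^Tn_i\wedge\Uv_j^Tn_j|=|\det\Uv|^{-1}\sin\theta .
\]
By the area formula, these points contribute $s_is_j\Vol(\Omega)\,\mathbb E[w(\theta)\sin\theta]$ to $\Xi(\Omega)$. The divergence theorem gives $\mathbb E\,\mathbf n_i=0$, so $\mathbb E\cos\theta=0$. By \eqref{eq:w},
\[
\frac{S(\Omega)}{\Vol(\Omega)}=\sum_is_i,\qquad
\frac{\Xi(\Omega)}{\Vol(\Omega)}=\sum_ib_i+\sum_{i<j}(\beta^2s_is_j-c_{ij}).
\]
Insert these values and \eqref{eq:main} in \eqref{eq:gap}. Up to order $\sigma^2$, everything cancels except $\sigma^2\sum_{i<j}c_{ij}$.

By Lemma~\ref{lem:G}, $c_{ij}\ge0$, with equality exactly when $\mathbf n_i^T\Rv_{ij}\mathbf n_j=0$ almost surely. The support of $\mathbf n_i$ spans $\R^{N_i}$, and likewise for $\mathbf n_j$. So this happens exactly when $\Rv_{ij}=0$.
\end{proof}

\begin{remark}
At any fixed $\sigma$, the equality $C=\overline C_1$ holds if and only if $\Dv$ is block diagonal. If it is, the sub-channels are independent. Conversely, equality forces the blocks of $\Hv^{-1}\mathbf Y$ to be independent under the optimal input. The input is bounded, so the cumulant generating function of $\Hv^{-1}\mathbf Y$ is $z^T\Dv z/2+O(|z|)$. It splits over the blocks only if $\Dv$ is block diagonal.
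\end{remark}

\section{Per-Antenna Constraint}\label{S:PA}
Consider $K$ complex antennas, with $\mathbf Y'=\Hv'\mathbf X'+\mathbf Z'$, an invertible $\Hv'$, noise $\mathbf Z'\sim\mathcal{CN}(0,2\sigma^2\mathsf I_K)$, and constraints $|X_i'|\le R$. In real form, $N=2K$ and each $\sX_i$ is a disc. Put $\Gamma=(\Hv'^{*}\Hv')^{-1}$ and
\[
a_i=\frac{\sigma\sqrt{\Gamma_{ii}}}{R},\qquad\rho_{ij}=\frac{|\Gamma_{ij}|}{\sqrt{\Gamma_{ii}\Gamma_{jj}}},\qquad
\overline G(\rho)=\frac1\pi\int_0^\pi G\big(\arccos(\rho\cos\phi)\big)\,d\phi .
\]

\begin{corollary}
For fixed $\Hv'$ and $R$, as $\sigma\to0$,
\[
C=K\log\frac{R^2}{2e\sigma^2}+\log|\det\Hv'|^2+2\beta\sum_ia_i+2(\gamma-\beta^2)\sum_ia_i^2-4\sum_{i<j}a_ia_j\,\overline G(\rho_{ij})+o(\sigma^2).
\]
Here $\overline G(0)=0$, and $\overline G(\rho)>0$ for $0<\rho<1$.
\end{corollary}
\begin{proof}
The set $t\Omega_i$ is a disc of radius $1/a_i$, and a disc has $\Xi=2\pi\gamma$. So $\sigma s_i=2a_i$, and the $i$th ratio in \eqref{eq:gap} is $1+2\beta a_i+2\gamma a_i^2+o(\sigma^2)$. The matrix $\Rv_{ij}$ is $\rho_{ij}$ times a rotation, and the normals are uniform on the circle. Hence $\sigma^2c_{ij}=4a_ia_j\overline G(\rho_{ij})$. Finally, $\Vol(\Omega)=|\det\Hv'|^2(\pi R^2)^K$. Now apply Theorem~\ref{thm:prod} and Lemma~\ref{lem:G}.
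\end{proof}

The closed-form per-antenna bound of~\cite{Source} replaces each $C_i$ by $\log(1+\sqrt{\pi/2}\,a_i^{-1}+a_i^{-2}/(2e))$. It therefore exceeds the capacity by $(e\sqrt{2\pi}-2\beta)\sum_ia_i+O(\sigma^2)$. This excess is of order $\sigma$, since $2\beta\le\sqrt{2\pi e}$. To first order it comes entirely from the single-antenna estimates, while the coupling between antennas first costs capacity at order $\sigma^2$.

\section{Conclusion}\label{S:end}
For a fixed invertible channel matrix and a fixed convex body, we have determined the high-SNR capacity up to $o(1/\mathrm{SNR})$. In every dimension $N\ge2$, the expansion involves the same two constants $\beta,\gamma$ and the same function $G$ of one angle. For convex constraints on antenna subsets, the bound of~\cite{Source} is exact when the equalized noise is independent across subsets. Otherwise its error is of exact order $1/\mathrm{SNR}$, with the pairwise coefficients of Theorem~\ref{thm:prod}. Certified numerical values of $\gamma$ and $G$, and an explicit remainder at finite SNR, are left open.

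\end{document}
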